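# An Elementary Proof of the Central Limit Theorem for Bernstein Copulae with an Application in Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing the empirical copula by Bernstein polynomials yields a nonparametric estimator of the dependence structure of a random vector. Neumann, Bodnar, Pfeifer and Dickhaus (2016) proved its asymptotic normality at interior points in any fixed dimension. Their setting is an i.i.d. sample with continuous margins, a copula with bounded second derivatives, and polynomial degrees growing faster than the sample size. We derive their theorem from the classical central limit theorem by one counting inequality and one conditional variance calculation. No empirical process theory or asymptotics of sample quantiles is used, and the copula need only be continuously differentiable near the point of interest. We also recover their consistency rate and, under the conditions used in their proof, their limit theorem for the realized family-wise error rate (FWER) of an empirically calibrated multiple test, with a corrected variance.

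*Keywords:* Asymptotic normality, Bernstein copula, conditioning, empirical copula, family-wise error rate, simultaneous test procedure

## 1 Introduction

Many multivariate methods require an estimate of an unknown copula. The Bernstein estimator was introduced in [11], and its bivariate large-sample theory was developed in [3]. The report [9] treats arbitrary dimension. Its central result, Theorem 2.2 there, is a pointwise central limit theorem in which the argument may vary with the sample size. From it, [9] derives the limit law of the realized FWER of a simultaneous test procedure. A revised version appeared as [10]; our numbering and comments refer to [9].

The main difficulty is that the empirical copula evaluates an empirical distribution function at sample quantiles computed from the same data. In [9] this is handled by Stute's almost sure representation [15], which is followed by a variance expansion over pairs of Bernstein indices and by Lindeberg's theorem. The simplest earlier route known to us combines [12, Proposition 3.1] with [13, Proposition 3.1 and Lemma 3.2]. It gives a stronger, functional conclusion, but it relies on the multivariate Donsker theorem and the Bahadur–Kiefer theorem. Even at a single point, that argument needs stochastic equicontinuity and a linearization of the sample quantiles. The results for more general smoothers in [5], [7] and [6] build on the same foundation.

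Our proof removes both requirements. A counting inequality lets us replace the sample quantiles by any point at which the empirical margins are nearly correct. We take the point given by one Newton step. It depends on the data only through the orthants in which the observations fall. Given these orthants, the point is fixed and the observations remain independent, so Chebyshev's inequality applies directly.

Several ingredients have precedents. The Newton point is the leading term of Bahadur's quantile representation [1], and one-step approximations are classical in estimation theory; cf. [8]. An elementary second-moment treatment of univariate quantiles is due to Ghosh [2]. Our counting inequality is a discrete form of the Lipschitz property of copulae, combined with a binomial moment bound that also appears in [9, Lemma 7.1] and [13, Lemma 3.2]; see [13, Proposition 2.8] for a related inequality. What we have not found in earlier work is the use of the Newton point together with conditioning on the orthants.

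Section 2 proves the consistency rate and the central limit theorem. Section 3 treats the realized FWER, and Section 4 discusses the scope of the argument. The two auxiliary lemmas are proved in Section 5.

## 2 Large-sample behavior of empirical Bernstein copulae

Let $\mathbf X_1,\mathbf X_2,\dots$ be i.i.d. random vectors in $\mathbb R^m$ with continuous marginal distribution functions $F_1,\dots,F_m$ and copula $C$. Put $U_{i,j}:=F_j(X_{i,j})$, so that $\mathbf U_i$ has distribution function $C$. Continuity of the margins is implicit in [9], where the same transformation is used. Denote the empirical distribution function of $\mathbf U_1,\dots,\mathbf U_n$ by $H_n$ and its margins by $F_{j,n}$. We write $\mathbf F_n(\mathbf v):=(F_{1,n}(v_1),\dots,F_{m,n}(v_m))^\top$ and $|\mathbf v|_1:=\sum_j|v_j|$. Inequalities between vectors are componentwise, and $\|\cdot\|_\infty$ is the supremum norm on $[0,1]^m$.

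We discard the null event that ties occur in some coordinate of the $\mathbf U_i$. Then $X_{i,j}$ and $U_{i,j}$ have the same rank $R_{i,j}$ among the first $n$ observations in coordinate $j$. The empirical copula, that is, the joint empirical distribution function evaluated at the marginal sample quantiles, equals

$$\hat C_n(\mathbf w)=\frac1n\,\#\{i\le n: R_{i,j}\le\lceil nw_j\rceil\text{ for all }j\}.$$

For positive integers $K_j=K_j(n)$, the Bernstein estimator is

$$\hat B_{n,\mathbf K}(\mathbf u):=\sum_{k_1=0}^{K_1}\cdots\sum_{k_m=0}^{K_m}\hat C_n\Big(\frac{k_1}{K_1},\dots,\frac{k_m}{K_m}\Big)\prod_{j=1}^m\binom{K_j}{k_j}u_j^{k_j}(1-u_j)^{K_j-k_j}.$$

Both theorems of this section rest on the following deterministic inequality, proved in Lemma 5.1. For all $\mathbf u\in[0,1]^m$ and $\mathbf v\in\mathbb R^m$,

$$\big|\hat B_{n,\mathbf K}(\mathbf u)-H_n(\mathbf v)\big|\le|\mathbf F_n(\mathbf v)-\mathbf u|_1+r_n,\qquad r_n:=\frac mn+\frac12\sum_{j=1}^mK_j^{-1/2}.\tag{1}$$

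**Theorem 2.1 (Consistency rate).** *Let $a_n:=n^{-1/2}(\log\log n)^{1/2}$. If $\sum_jK_j^{-1/2}=O(a_n)$, then $\|\hat B_{n,\mathbf K}-C\|_\infty=O(a_n)$ almost surely.*

*Proof.* Taking $\mathbf v=\mathbf u$ in (1) gives

$$\|\hat B_{n,\mathbf K}-C\|_\infty\le(m+1)\|H_n-C\|_\infty+r_n.\tag{2}$$

As in [9], we conclude by Kiefer's law of the iterated logarithm [4, Theorem 2], according to which $\|H_n-C\|_\infty=O(a_n)$ almost surely. □

The next theorem is the main result. Its proof does not use Theorem 2.1.

**Theorem 2.2 (Asymptotic normality).** *Let $C$ be continuously differentiable in a neighborhood of $\mathbf u\in(0,1)^m$, and put $c_j:=\partial_jC(\mathbf u)$. If $n^{1/2}\sum_jK_j^{-1/2}\to0$, then for every deterministic sequence $\mathbf u_n\to\mathbf u$ in $(0,1)^m$,*

$$n^{1/2}\big(\hat B_{n,\mathbf K}(\mathbf u_n)-C(\mathbf u_n)\big)\xrightarrow{d}\mathcal N\big(0,\sigma^2(\mathbf u)\big),$$

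*where*

$$\begin{aligned}\sigma^2(\mathbf u)={}&C(\mathbf u)(1-C(\mathbf u))+\sum_{j}c_j^2u_j(1-u_j)-2\sum_jc_jC(\mathbf u)(1-u_j)\\&+2\sum_{j<j'}c_jc_{j'}\big(\mathbb P[U_{1,j}\le u_j,\,U_{1,j'}\le u_{j'}]-u_ju_{j'}\big).\end{aligned}$$

*Proof.* Define

$$\boldsymbol\xi_n:=\mathbf F_n(\mathbf u_n)-\mathbf u_n,\qquad\mathbf v_n:=\mathbf u_n-\boldsymbol\xi_n.$$

Since $\mathbb E[\xi_{n,j}^2]\le1/(4n)$, we have $\boldsymbol\xi_n=O_P(n^{-1/2})$. In particular, $\mathbf v_n\in(0,1)^m$ with probability tending to one.

The point $\mathbf v_n$ is a function of the indicators $\mathbb 1\{U_{i,j}\le u_{n,j}\}$. By Lemma 5.2, the empirical and the true increments from $\mathbf u_n$ to $\mathbf v_n$ therefore agree up to $o_P(n^{-1/2})$, both marginally and jointly:

$$\mathbf F_n(\mathbf v_n)-\mathbf F_n(\mathbf u_n)=\mathbf v_n-\mathbf u_n+o_P(n^{-1/2}),\tag{3}$$

$$H_n(\mathbf v_n)-H_n(\mathbf u_n)=C(\mathbf v_n)-C(\mathbf u_n)+o_P(n^{-1/2}).\tag{4}$$

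By the choice of $\mathbf v_n$, equation (3) says that $\mathbf F_n(\mathbf v_n)=\mathbf u_n+o_P(n^{-1/2})$. Also, $r_n=o(n^{-1/2})$ by assumption. Applying first (1), and then (4) with the mean value theorem, we obtain

$$\hat B_{n,\mathbf K}(\mathbf u_n)=H_n(\mathbf v_n)+o_P(n^{-1/2})=H_n(\mathbf u_n)-\sum_jc_j\xi_{n,j}+o_P(n^{-1/2}).$$

Equivalently,

$$n^{1/2}\big(\hat B_{n,\mathbf K}(\mathbf u_n)-C(\mathbf u_n)\big)=n^{-1/2}\sum_{i=1}^nY_i(\mathbf u_n)+o_P(1),$$

where

$$Y_i(\mathbf w):=\mathbb 1\{\mathbf U_i\le\mathbf w\}-C(\mathbf w)-\sum_jc_j\big(\mathbb 1\{U_{i,j}\le w_j\}-w_j\big).$$

These summands are i.i.d., centered and uniformly bounded. Replacing $\mathbf u_n$ by $\mathbf u$ changes the normalized sum by a term with second moment $\mathbb E[(Y_1(\mathbf u_n)-Y_1(\mathbf u))^2]$. This tends to zero by bounded convergence, because $\mathbb P[U_{1,j}=u_j]=0$ for all $j$. The classical central limit theorem now gives a centered normal limit with variance $\mathbb V[Y_1(\mathbf u)]$. This variance equals $\sigma^2(\mathbf u)$, since the covariance of $\mathbb 1\{\mathbf U_1\le\mathbf u\}$ and $\mathbb 1\{U_{1,j}\le u_j\}$ is $C(\mathbf u)(1-u_j)$. □

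*Remark.* Bounded second order partial derivatives on $(0,1)^m$ make the first order partial derivatives Lipschitz continuous there. Hence Theorem 2.2 contains [9, Theorem 2.2] in full. The case $\sigma^2(\mathbf u)=0$ is included, with $\mathcal N(0,0)$ the point mass at zero.

## 3 Calibration of simultaneous test procedures

In the setting of [9, Section 3], $m$ hypotheses are tested at a common local level, and $C_{\boldsymbol\vartheta^*}$ denotes the copula of the test statistics under a least favorable parameter $\boldsymbol\vartheta^*$. Write $\tilde C(t):=C(t,\dots,t)$, and let $\tilde C_{\boldsymbol\vartheta^*}$ and $\tilde B_n$ be the corresponding diagonals of $C_{\boldsymbol\vartheta^*}$ and $\hat B_{n,\mathbf K}$. We need only the following consequence of [9, Assumption 3.2].

**Assumption 3.1.** *There is a continuously differentiable $h:[0,1]\to[0,1]$ with $\tilde C_{\boldsymbol\vartheta^*}=h\circ\tilde C$.*

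All three diagonals are continuous and nondecreasing, with value $0$ at $0$ and $1$ at $1$. For $\tilde B_n$, monotonicity holds because $\hat C_n$ is nondecreasing in each argument and binomial laws increase stochastically with the success probability. It follows that $h$ is also nondecreasing, with $h(0)=0$ and $h(1)=1$.

For such a function $g$, put $g^{\leftarrow}(y):=\inf\{t\in[0,1]:g(t)\ge y\}$. Fix a target level $\alpha\in(0,1)$ and define

$$p:=h^{\leftarrow}(1-\alpha),\qquad q:=\tilde C^{\leftarrow}(p),\qquad\hat q_n:=\tilde B_n^{\leftarrow}(p).$$

Then $p,q\in(0,1)$, $h(p)=1-\alpha$, and $\tilde C(q)=\tilde B_n(\hat q_n)=p$. The calibrated local level is $1-\hat q_n$, and the realized FWER is $\widehat{\mathrm{FWER}}:=1-\tilde C_{\boldsymbol\vartheta^*}(\hat q_n)$. Thus

$$\widehat{\mathrm{FWER}}-\alpha=h(p)-h\big(\tilde C(\hat q_n)\big).\tag{5}$$

**Theorem 3.2.** *Under Assumption 3.1, the following statements hold.*

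a) *Consistency: If $\min_jK_j\to\infty$, then $\widehat{\mathrm{FWER}}\to\alpha$ almost surely.*

b) *Asymptotic normality: Suppose that the assumptions of Theorem 2.2 hold at $\mathbf q:=(q,\dots,q)^\top$ and that $q$ is the only solution of $\tilde C(t)=p$. Then*

$$\sqrt n\big(\widehat{\mathrm{FWER}}-\alpha\big)\xrightarrow{d}\mathcal N(0,\sigma_\alpha^2),\qquad\sigma_\alpha^2:=h'(p)^2\sigma^2(\mathbf q).$$

c) *Asymptotic confidence region: Under the assumptions of b), let $\sigma_\alpha>0$ and let $\hat\sigma_n>0$ be a consistent estimator of $\sigma_\alpha$. Then, for $\delta\in(0,1)$ and the standard normal quantile $z_{1-\delta}$,*

$$\mathbb P\Big[\sqrt n\big(\widehat{\mathrm{FWER}}-\alpha\big)/\hat\sigma_n\le z_{1-\delta}\Big]\to1-\delta.$$

*Proof.*

a) By (2) and the Glivenko–Cantelli theorem, $|\tilde C(\hat q_n)-p|\le\|\hat B_{n,\mathbf K}-C\|_\infty\to0$ almost surely. Now use (5).

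b) We use the standard inversion of quantile events; cf. [14, Section 2.3.3] and [9, Lemma 7.6]. Fix $x\ne0$. For large $n$, let $s_n$ be the largest solution of $\tilde C(s)=p+xn^{-1/2}$. Every limit point of $(s_n)$ solves $\tilde C(t)=p$, so $s_n\to q$. By monotonicity,

$$\big\{\sqrt n(\tilde C(\hat q_n)-p)\le x\big\}=\{\hat q_n\le s_n\}=\{p\le\tilde B_n(s_n)\}=\big\{\sqrt n\big(\tilde C(s_n)-\tilde B_n(s_n)\big)\le x\big\}.$$

By Theorem 2.2 with $\mathbf u_n=(s_n,\dots,s_n)^\top$, the probability of this event converges to the distribution function of $\mathcal N(0,\sigma^2(\mathbf q))$ at $x$. Hence $\sqrt n(\tilde C(\hat q_n)-p)\xrightarrow{d}\mathcal N(0,\sigma^2(\mathbf q))$. The claim follows from (5) and the univariate delta method.

c) Apply Slutsky's lemma to b). □

**Remark 3.3.** Theorem 3.2 corresponds to [9, Theorem 3.5]. The proof given there invokes Theorems 2.1 and 2.2 and Lemma 7.6 of [9]. Their hypotheses, which include $\tilde C'(q)>0$, imply those of a) and b). The condition $\sigma_\alpha>0$ is implicit in the studentization there.

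If $\tilde C'(q)>0$, the chain rule gives

$$\sigma_\alpha^2=\left(\frac{\sigma(\mathbf q)}{\tilde C'(q)}\right)^2\tilde C_{\boldsymbol\vartheta^*}'(q)^2.$$

In [9] the first factor is printed without its square, which has to be corrected. For example, with the bivariate independence copula and $h(t)=t$, the variance is $q^2(1-q)^2$, whereas the printed expression gives $2q^2(1-q)$.

## 4 Discussion

The proof of Theorem 2.2 consists of the two lemmas below and the choice of $\mathbf v_n$. Inequality (1) removes the smoothing and the sample quantiles before any probability is computed, so the variance of a Bernstein sum never has to be expanded. Lemma 5.2 concerns a single point, which is deterministic after conditioning. It therefore needs no maximal inequality or covering argument. The lemma would not apply to the sample quantiles themselves, because they depend on the positions of the observations inside their orthants.

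Like [9, Theorem 2.2], our central limit theorem is pointwise and requires $K_j/n\to\infty$ for every $j$. For convergence of the whole process, and for smaller degrees such as $K_j=n$, we refer to [13].

## 5 Appendix

We now prove the two lemmas used in Section 2.

**Lemma 5.1.** *Inequality (1) holds for all $\mathbf u\in[0,1]^m$ and $\mathbf v\in\mathbb R^m$.*

*Proof.* Let $\mathbf w\in[0,1]^m$. For each $j$, the index sets

$$\{i:R_{i,j}\le\lceil nw_j\rceil\}\qquad\text{and}\qquad\{i:U_{i,j}\le v_j\}$$

are nested and have sizes $\lceil nw_j\rceil$ and $nF_{j,n}(v_j)$. They thus differ in at most $n|F_{j,n}(v_j)-w_j|+1$ elements. An index counted by exactly one of $\hat C_n(\mathbf w)$ and $H_n(\mathbf v)$ lies in one of these $m$ differences. Therefore

$$|\hat C_n(\mathbf w)-H_n(\mathbf v)|\le|\mathbf F_n(\mathbf v)-\mathbf u|_1+|\mathbf u-\mathbf w|_1+\frac mn.$$

For fixed data, $\hat B_{n,\mathbf K}(\mathbf u)$ is the mean of $\hat C_n(\mathbf W)$, where the $K_jW_j$ are independent binomial variables with parameters $(K_j,u_j)$. Average the last display over $\mathbf w=\mathbf W$ and use $\mathbb E|W_j-u_j|\le\mathbb V[W_j]^{1/2}\le\frac12K_j^{-1/2}$. □

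Let $\mu$ be the law of $\mathbf U_1$, let $\mu_n$ be the empirical measure of $\mathbf U_1,\dots,\mathbf U_n$, and write $\mu f:=\int f\,d\mu$. Equations (3) and (4) are the cases $J=\{j\}$ and $J=\{1,\dots,m\}$ of the next lemma.

**Lemma 5.2.** *Let $\mathbf u_n\in[0,1]^m$ be deterministic, and let $\mathcal G_n$ be the $\sigma$-field generated by the indicators $\mathbb 1\{U_{i,j}\le u_{n,j}\}$, $i\le n$, $j\le m$. Let $\mathbf v_n$ be a $\mathcal G_n$-measurable random vector such that $\Delta_n:=|\mathbf v_n-\mathbf u_n|_1\to0$ in probability. For $J\subseteq\{1,\dots,m\}$, put*

$$f_n(\mathbf x):=\prod_{j\in J}\mathbb 1\{x_j\le v_{n,j}\}-\prod_{j\in J}\mathbb 1\{x_j\le u_{n,j}\}.$$

*Then $\mu_nf_n-\mu f_n=o_P(n^{-1/2})$.*

*Proof.* We have $|f_n|\le1$, and $\mu f_n^2\le\Delta_n$ because the margins of $\mu$ are uniform.

The conditions $x_j\le u_{n,j}$ and $x_j>u_{n,j}$ partition $\mathbb R^m$ into $2^m$ orthants $A$. We ignore those with $\mu(A)=0$. The $\sigma$-field $\mathcal G_n$ records exactly the orthant $A_i$ containing each $\mathbf U_i$. Given $\mathcal G_n$, the function $f_n$ is therefore fixed, and the $\mathbf U_i$ are independent with laws $\mu(\cdot\mid A_i)$.

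The average $\nu_n$ of these $n$ laws has a density $D_n$ with respect to $\mu$, equal to $\mu_n(A)/\mu(A)$ on $A$. Put $\chi_n:=\|D_n-1\|_{L^2(\mu)}$. Then

$$\mathbb E[\chi_n^2]=\sum_A\frac{\mathbb V[\mu_n(A)]}{\mu(A)}\le\frac{2^m}n,$$

and the Cauchy–Schwarz inequality gives $|\nu_ng-\mu g|\le\chi_n(\mu g^2)^{1/2}$ for every bounded measurable $g$. Using this for $g=f_n$ and $g=f_n^2$, we get

$$\big|\mathbb E[\mu_nf_n\mid\mathcal G_n]-\mu f_n\big|=|\nu_nf_n-\mu f_n|\le\chi_n\Delta_n^{1/2},$$

$$n\,\mathbb V[\mu_nf_n\mid\mathcal G_n]\le\nu_nf_n^2\le\Delta_n+\chi_n.$$

Hence

$$n\,\mathbb E\big[(\mu_nf_n-\mu f_n)^2\mid\mathcal G_n\big]\le n\chi_n^2\Delta_n+\Delta_n+\chi_n=:\varepsilon_n.$$

Since $n\chi_n^2=O_P(1)$, we have $\varepsilon_n\to0$ in probability. For every $\eta>0$, the conditional Chebyshev inequality and bounded convergence yield

$$\mathbb P\big[n^{1/2}|\mu_nf_n-\mu f_n|>\eta\big]\le\mathbb E\big[\min(1,\varepsilon_n/\eta^2)\big]\to0.\qquad\square$$
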